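\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{assumption}[1]{\par\medskip\noindent\textbf{Assumption (#1).}\itshape}{\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\cov}{cov}
\numberwithin{equation}{section}

\title{A simpler proof of a corrected limit theorem\\ for diurnal variation in spot correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christensen, Hounyo, and Liu (2026) base a test for diurnal variation in correlation on a functional central limit theorem. We give a short, self-contained proof of a corrected form of that theorem and of the limit of the test statistic. A projection onto step functions reduces the first result to a scalar central limit theorem, and an algebraic identity yields the second. The correction adds three conditions to the original model, and counterexamples show that none can be dropped. If prices jump, the bipower threshold calls for a tail condition, for which we take a fourth moment, and for a restriction on very short blocks. Centering at the true curve requires a bias condition, which is necessary and sufficient and always holds under the null hypothesis. With a fixed threshold, only the bias condition remains.
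\end{abstract}

\section{Introduction}

Stock prices move together more closely late in the trading day than just after the open. To tell such a pattern from sampling noise, one needs the distribution of a curve that is estimated from many days and from many returns per day. \citet{astz} derive this distribution for volatility. \citet{chl}, henceforth CHL, do so for correlation. Their main result is a functional central limit theorem (CLT) for the diurnal covariance curve, their Theorem~4.1, together with the resulting limit of a test statistic, their Theorem~4.2.

The proof in CHL has three stages. It freezes the volatility on each block and bounds six remainder terms. It then approximates the daily curves by martingale differences and checks the conditions of a martingale CLT in Hilbert space. The main estimates for these two stages, including the one for jump truncation, are taken from \citet{astz} and its supplement. Finally, it proves that the correlation map is Hadamard differentiable on a cone and applies the Skorokhod representation. The cone is needed because differentiability fails on the whole space \citep{atttz}.

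In this paper, we replace each stage by a shorter argument.
\begin{enumerate}
\item Realized covariance estimates the \emph{average} spot covariance over a block. The estimated curve is therefore an orthogonal projection of the latent one, plus a martingale error and a drift term. No smoothness of the covariance path is involved.
\item The same projection gives tightness. One covariance inequality and the scalar CLT then deliver the functional limit.
\item The error in the correlation curve is \emph{exactly} a linear combination of the errors in the three covariance curves, with bounded and convergent weights. No functional delta method is required.
\end{enumerate}
The remaining task is to bound the truncation error under the data-driven threshold of CHL. This is the longest part of our proof, and we give it in full.

The two theorems cannot be proved exactly as printed, because they are false in that generality. A jump can raise the threshold enough to survive truncation, and a step function cannot follow an arbitrary Riemann integrable curve at the required rate. We therefore add three conditions: a fourth moment for price jumps, a rate restriction that binds only for very short blocks, and a bias condition that is automatic under the null. Each comes with a counterexample that satisfies all assumptions of CHL. Subject to these conditions, we keep their model, estimator, and conclusions. In particular, spot volatility need not be bounded away from zero, and correlation need not be a semimartingale. We also allow slower mixing.

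Two recent papers are close to ours. \citet{gjl} prove a functional CLT for a different target, the mean of the daily correlation curves, when volatility is bounded below and correlation is a semimartingale. \citet{atttz}, which we know only from the accounts in CHL and \citet{gjl}, use another normalization and the supremum norm. Several of our ingredients are known. Tightness by finite-dimensional approximation is classical \citep{deacosta}, and \citet{mpu} give a more general CLT for mixing sequences in Hilbert space. That positive semidefiniteness bounds the estimated correlation curve is observed and used by CHL. Separating jumps by a uniform bound on the continuous returns goes back to \citet{mancini}. Centering daily errors at their conditional means is standard and also appears in \citet{gjl}. The effect of jumps on bipower variation is studied by \citet{cpr}, and data-driven thresholds by \citet{bfh}.

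Section~\ref{sec:setup} contains the model, Section~\ref{sec:estimator} the estimator, and Section~\ref{sec:test} the theorems. Section~\ref{sec:counter} explains why the added conditions are needed, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendices.

\section{Theoretical setup}\label{sec:setup}

We work on a filtered probability space that satisfies the usual conditions. For $\wp\in\{X,Y\}$, the log-price is
\[
\wp_t=\wp_0+\int_0^t a_r^\wp\dd r+\int_0^t\sigma_r^\wp\dd B_r^\wp+J_t^\wp ,
\]
where $B^X$ and $B^Y$ are standard Brownian motions with $\mathrm{d}\langle B^X,B^Y\rangle_t=\rho_t\dd t$. The drift is predictable. The volatilities $\sigma^\wp\geq0$ and the spot covariance
\[
c_t=(c_t^X,c_t^{XY},c_t^Y)^\top=\big((\sigma_t^X)^2,\ \sigma_t^X\sigma_t^Y\rho_t,\ (\sigma_t^Y)^2\big)^\top
\]
are adapted and c\`adl\`ag. The process $J^\wp$ is the sum of its jumps, and its jump measure has compensator $\chi_t^\wp\dd t\otimes F^\wp(\mathrm{d}x)$, with $\chi^\wp$ adapted and c\`adl\`ag. Day $t$ is the interval $[t-1,t]$. The symbols $\odot$ and $\oslash$ denote entrywise multiplication and division, and $C$ is a constant that may change from line to line.

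\begin{assumption}{P}
$F^\wp(\mathbb{R})<\infty$ and $\E|a_t^\wp-a_s^\wp|^2\leq C|t-s|$. Every moment of $a_t^\wp$, $\sigma_t^\wp$, and $\chi_t^\wp$ is bounded in $t$.
\end{assumption}

\begin{assumption}{V}
$\sigma_t^\wp-\int_0^t b_r^\wp\dd r$ is a martingale for some process $b^\wp$ with $\sup_t\E|b_t^\wp|<\infty$.
\end{assumption}

\begin{assumption}{D}
$\sigma_t^\wp=\sigma_{u,t}^\wp\sigma_{sv,t}^\wp$ and $\rho_t=k_{u,t}\rho_{sc,t}$. The factors $\sigma_u^\wp$ and $k_u$ are deterministic, bounded, measurable, and one-periodic, with $\sigma_u^\wp>0$ a.e. Accordingly, $c_t=c_{u,t}\odot c_{sv,t}$, where
\[
c_u=\big((\sigma_u^X)^2,\ \sigma_u^X\sigma_u^Yk_u,\ (\sigma_u^Y)^2\big)^\top .
\]
Each entry of $c_u$ integrates to one over a day. The law of $\sigma_{sv,t}^\wp$ and the mean $\mu=\E(c_{sv,t})$ do not depend on $t$, and no entry of $\mu$ is zero.
\end{assumption}

\begin{assumption}{M}
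For integer $t\geq1$ and $\tau\in[0,1)$, the value of $(\sigma_{sv}^X,\sigma_{sv}^Y,\rho_{sc})$ at time $t-1+\tau$ is a function of $\tau$ and $M_{t-1+\tau}$. The process $M$ is stationary, with strong mixing coefficients $\alpha(l)=O(l^{-1-\ell})$ for some $\ell>0$.
\end{assumption}

These conditions follow from Assumptions (J), (V), and (C1)--(C5) of CHL, read with three conventions from their text. The stochastic factors are stationary, as stated with their equations (1) and (3) and used in the proof of their Theorem~3.1. The normalization in their (C2) also covers the two variances. Lastly, $\mu^{XY}\neq0$, since their limiting covariance divides by it. In their notation, $b^\wp=\tilde a^\wp+\tilde\chi^\wp\int x\tilde F^\wp(\mathrm{d}x)$. Our mixing rate is their $q=1$, whereas their CLT assumes $q=3$.

The null hypothesis is $\mathcal{H}_0:k_u\equiv1$.

\section{Spot correlation estimator}\label{sec:estimator}

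We observe $n$ equidistant returns on each of $T$ days. A day is divided into $m=n/k_n$ blocks of $k_n$ returns, so that a block has length $h=1/m$. Block $j$ of day $t$ is $(s,s+h]$, where $s=t-1+(j-1)h$. We call its sampling intervals $I_1,\dots,I_{k_n}$ and suppress $t$ and $j$ where possible.

Let $x_i$ be $\sqrt n$ times the increment of $X$ over $I_i$. For $\alpha^X>0$ and $\varpi\in(0,1/2)$, the truncated return is
\begin{equation}\label{eq:rule}
\hat x_i=x_i\one\{x_i^2\leq\lambda\,\mathrm{BV}\},\qquad
\lambda=(\alpha^X)^2n^{1-2\varpi},\qquad
\mathrm{BV}=\frac{\pi}{2(k_n-1)}\sum_{l=2}^{k_n}|x_{l-1}x_l| .
\end{equation}
This is the bipower threshold of CHL, written for rescaled returns. We define $y_i$ and $\hat y_i$ from $Y$ in the same way. If $\mathrm{BV}$ is replaced by one for both assets, we speak of the \emph{fixed threshold}.

The block estimator is $\hat c_{t,j}=k_n^{-1}\sum_i(\hat x_i^2,\hat x_i\hat y_i,\hat y_i^2)^\top$. Let $\tilde c_u$ be the step function that equals $T^{-1}\sum_t\hat c_{t,j}$ on the $j$th \emph{cell} $((j-1)h,jh]$ of $[0,1]$, and set
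\[
\bar c_{sv}=\int_0^1\tilde c_{u,\tau}\dd\tau,\qquad
\hat c_u=\tilde c_u\oslash\bar c_{sv},\qquad
\hat k_u=g(\hat c_u),\qquad g(x,y,z)=\frac{y}{\sqrt{xz}} .
\]
A ratio with denominator zero is read as zero. By the Cauchy--Schwarz inequality, $|g(\tilde c_u)|\leq1$. Hence, when no entry of $\bar c_{sv}$ vanishes,
\begin{equation}\label{eq:bounded}
\hat c_u^{XY}=\hat k_u\sqrt{\hat c_u^X\hat c_u^Y},\qquad
\hat k_u=\frac{g(\tilde c_u)}{g(\bar c_{sv})},\qquad
|\hat k_u|\leq\frac1{|g(\bar c_{sv})|}.
\end{equation}

\section{Testing procedure}\label{sec:test}

We write $\mathcal{L}^2$ for the square-integrable scalar or vector functions on $[0,1]$, and $\|\cdot\|$ for their norm. The orthogonal projection $P_m$ replaces a function by its average on each of $m$ equal cells. As in CHL, $n\to\infty$ with
\begin{equation}\label{eq:rates}
T\asymp n^c,\qquad k_n\asymp n^d,\qquad 0<c<4\varpi,\qquad \max\{0,1-4\varpi\}<d<1-c/2 .
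\end{equation}
Our first two added conditions concern the bipower threshold.

\begin{assumption}{T}
Either both prices are continuous, or
\[
\textup{(T.1)}\quad\int_{\mathbb{R}}x^4\,(F^X+F^Y)(\mathrm{d}x)<\infty,
\qquad\qquad
\textup{(T.2)}\quad\max\{c,1-d\}<8\varpi+4d-2 .
\]
\end{assumption}

Condition (T.2) follows from \eqref{eq:rates} whenever $d\geq1/2-\varpi$. At the value $\varpi=0.49$ used by CHL, this means $d\geq0.01$.

Define the centered daily curves $A_t(\tau)=c_{t-1+\tau}-c_{u,\tau}\odot\int_{t-1}^tc_r\dd r$. They form a stationary sequence, which we extend to all integers $t$.

\begin{theorem}\label{thm:clt}
Let Assumptions (P), (V), (D), (M), and (T) and the rates \eqref{eq:rates} hold.
\begin{enumerate}
\item[(a)] In $\mathcal{L}^2$, $\sqrt T(\hat c_u-P_mc_u)\dto\mathcal{W}$, where $\mathcal{W}$ is centered Gaussian with covariance kernel
\[
\Gamma_{\kappa,\tau}=\Big(\sum_{l=-\infty}^\infty\E\big[A_1(\kappa)A_{1+l}(\tau)^\top\big]\Big)\oslash(\mu\mu^\top).
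\]
\item[(b)] In $\mathcal{L}^2$, $\sqrt T(\hat c_u-c_u)\dto\mathcal{W}$ if and only if
\begin{equation}\label{eq:bias}
\sqrt T\,\|c_u^{XY}-P_mc_u^{XY}\|\to0 .
\end{equation}
This condition holds if $k_u$ is Lipschitz on $(0,1)$, and in particular under $\mathcal{H}_0$.
\end{enumerate}
With the fixed threshold, both parts hold without Assumption (T).
\end{theorem}

The convergence in part (b) is the conclusion of Theorem~4.1 of CHL. Their test statistic is $\mathcal{N}=T\|\hat k_u-1\|^2$. For its null distribution, they also impose the following.

\begin{assumption}{ND}
$c_u^X$ and $c_u^Y$ are essentially bounded away from zero.
\end{assumption}

\begin{theorem}\label{thm:test}
Let the assumptions of Theorem~\ref{thm:clt} hold.
\begin{enumerate}
\item[(a)] $\mathcal{N}/T\pto\int_0^1(k_{u,\tau}-1)^2\dd\tau$. This part does not need (T.2).
\item[(b)] Under Assumption (ND) and \eqref{eq:bias}, $\sqrt T(\hat k_u-k_u)\dto\nabla g(c_u)\cdot\mathcal{W}$ in $\mathcal{L}^2$. In particular, under Assumption (ND) and $\mathcal{H}_0$,
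\[
\mathcal{N}\dto\|\nabla g(c_u)\cdot\mathcal{W}\|^2 .
\]
\end{enumerate}
With the fixed threshold, both parts hold without Assumption (T).
\end{theorem}

\section{The added conditions}\label{sec:counter}

In this section, $a^\wp=0$, $\sigma^\wp=1$, $\rho_{sc}=1/2$, $\alpha^\wp=1$, and $\varpi=1/4$. Each example satisfies every assumption of CHL, including (ND) and \eqref{eq:rates}, and violates exactly one of our added conditions. As $c_t$ is deterministic, $\mathcal{W}=0$.

We begin with \eqref{eq:bias}. Let the prices be continuous, and let $k_u$ equal $1/2$ on $[0,1/2)$ and $3/2$ on $[1/2,1)$. Take $(n,k_n,T)=(3^{4l},3^{2l},3^{3l})$. Then $m$ is odd, and the discontinuity lies in the middle of a cell. Since $\hat c_u$ is constant on that cell,
\[
T\|\hat c_u^{XY}-c_u^{XY}\|^2\geq\frac{T}{4m}\to\infty .
\]

Assumption (T) matters even under the null.

\begin{proposition}\label{prop:counter}
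In the above setting, let $k_u\equiv1$ and $J^Y=0$. Let $J^X$ be a compound Poisson process, independent of the Brownian motions, with unit rate and jump law $F$. Take $n=l^{60}$, $T=n^{2/3}$, and $k_n=n^d$, where either
\begin{enumerate}
\item[(i)] $d=1/20$ and $F$ is uniform on $[0,1]$, so that (T.2) fails; or
\item[(ii)] $d=1/2$ and $F((x,\infty))=1/\log x$ for $x\geq e$, so that (T.1) fails.
\end{enumerate}
Then, with the bipower threshold, $T\|\hat c_u^X-c_u^X\|^2\pto\infty$ and $\mathcal{N}\pto\infty$. In case (ii), even $\mathcal{N}/T\pto\infty$.
\end{proposition}

Thus, neither part of Assumption (T) can be removed. We do not claim that its exponents are the best possible.

\section{Conclusion}\label{sec:conclusion}

Once the truncation error is controlled, the limit theory for the diurnal correlation test follows from a projection, a scalar CLT, and an identity. The printed theorems need a condition on jump tails, one on very short blocks, and one on the bias of the step approximation. With these, their conclusions hold unchanged. We have not revisited the estimation of $\Gamma$ or the extensions in Section~5 of CHL.

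\appendix

\section{Proofs}\label{app:proofs}

We write $\|U\|_p=(\E|U|^p)^{1/p}$. Besides basic stochastic calculus, we use two classical results on real random variables, both for $p>2$.
\begin{itemize}
\item If $\alpha$ is the strong mixing coefficient between $U$ and $U'$, then $|\cov(U,U')|\leq C\alpha^{1-2/p}\|U\|_p\|U'\|_p$ \citep{davydov}.
\item If $(U_t)$ is centered and strictly stationary, with $\|U_1\|_p<\infty$ and mixing coefficients such that $\sum_l\alpha(l)^{1-2/p}<\infty$, then $T^{-1/2}\sum_{t\leq T}U_t$ has a centered normal limit with variance $\sum_{l\in\mathbb{Z}}\cov(U_1,U_{1+l})\geq0$ \citep{ibragimov}.
\end{itemize}
Fix $p$ with $(1+\ell)(1-2/p)>1$. If each $U_t$ is centered and determined by $(M_r)_{t-1\leq r\leq t}$, the first result gives
\begin{equation}\label{eq:mix}
\E\Big|\frac1{\sqrt T}\sum_{t=1}^TU_t\Big|^2\leq C\max_{t\leq T}\|U_t\|_p^2 .
\end{equation}
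This covers integrals and suprema of $c$ and $\sigma^\wp$ within day $t$, because their paths are c\`adl\`ag. Note also that, by \eqref{eq:rates}, $Th^2$ tends to zero at a polynomial rate.

\subsection{The limit theorems}

Let $S_T=T^{-1/2}\sum_tA_t$, and let $\Lambda(\tau)=T^{-1}\sum_tc_{t-1+\tau}$ be the average latent curve. Let $x_i'$ and $y_i'$ be the rescaled returns of $X-J^X$ and $Y-J^Y$. We define $\tilde c_u'$ as $\tilde c_u$, with $(x_i',y_i')$ in place of $(\hat x_i,\hat y_i)$. Assumptions (P), (V), (D), and (M) and the rates \eqref{eq:rates} are in force throughout.

\begin{lemma}\label{lem:latent}
In $\mathcal{L}^2$, $P_mS_T\oslash\mu\dto\mathcal{W}$.
\end{lemma}

\begin{proof}
We have $\sup_\tau\|A_1(\tau)\|_p<\infty$. Apply \eqref{eq:mix} at each $\tau$, integrate, and use Jensen's inequality. This gives $\E\|S_T\|^2\leq C$ and
\begin{equation}\label{eq:flat}
\sup_T\E\|S_T-P_rS_T\|^2\leq C\Big(\E\int_0^1|A_1-P_rA_1|^p\dd\tau\Big)^{2/p}\to0\qquad(r\to\infty).
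\end{equation}
The limit holds by dominated convergence, since the $P_r$ are contractions on $L^p[0,1]$ that converge strongly to the identity.

Choose $r_l$ so that the left-hand side of \eqref{eq:flat} is at most $8^{-l}$. The set
\[
\{f:\|f\|\leq K,\ \|f-P_{r_l}f\|\leq K2^{-l}\text{ for all }l\geq1\}
\]
is closed and totally bounded, hence compact. By Chebyshev's inequality, it contains $S_T$ with probability at least $1-C/K^2$. So $(S_T)$ is tight. For each $f\in\mathcal{L}^2$, the scalar CLT shows that $\langle S_T\oslash\mu,f\rangle$ has a centered normal limit with variance $\iint f(\kappa)^\top\Gamma_{\kappa,\tau}f(\tau)\dd\kappa\dd\tau$. Here the sum over lags and the integrals commute by the covariance inequality. Hence $S_T\oslash\mu\dto\mathcal{W}$. Finally, use \eqref{eq:flat} with $r=m$.
\end{proof}

\begin{lemma}\label{lem:continuous}
$T\,\E\|\tilde c_u'-P_m\Lambda\|^2\to0$.
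\end{lemma}

\begin{proof}
We treat the $XY$ entry; the other two follow by taking the assets equal. Put
\begin{equation}\label{eq:delta}
\delta_i^\wp=\sqrt n\int_{I_i}(a_r^\wp-a_s^\wp)\dd r,\qquad\text{so that}\qquad\|\delta_i^\wp\|_2\leq C\sqrt{h/n}\leq Ch .
\end{equation}
Let $x_i''=x_i'-\delta_i^X=a_s^X/\sqrt n+\sqrt n\int_{I_i}\sigma_r^X\dd B_r^X$, and define $y_i''$ likewise. All these variables have bounded moments of every order, by the Burkholder--Davis--Gundy inequality. On a given cell, the entry to be bounded is the average of $k_nT$ terms
\[
x_i'y_i'-n\int_{I_i}c_r^{XY}\dd r
=\Big[x_i''y_i''-\frac{a_s^Xa_s^Y}n-n\int_{I_i}c_r^{XY}\dd r\Big]
+\Big[\frac{a_s^Xa_s^Y}n+\delta_i^Xy_i'+\delta_i^Yx_i''\Big].
\]
By the It\^o isometry, the first brackets are martingale differences with bounded variance. For any $\epsilon>0$, the second bracket has $L^2$ norm at most $Cn^\epsilon h$. This follows from \eqref{eq:delta} where $|y_i'|+|x_i''|\leq n^\epsilon$, and the complement contributes $O(1/n)$ by the moment bounds. Therefore $T\,\E\|\tilde c_u'-P_m\Lambda\|^2\leq C/k_n+Cn^{2\epsilon}Th^2$, which vanishes for small $\epsilon$.
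\end{proof}

\begin{lemma}\label{lem:truncation}
Under Assumption (T), or with the fixed threshold, $\sqrt T\|\tilde c_u-\tilde c_u'\|\pto0$. Under (T.1) alone, $\int_0^1|\tilde c_u-\tilde c_u'|\dd\tau\pto0$.
\end{lemma}

This lemma is proved in Section~\ref{app:truncation}.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
(a) Let $R=\tilde c_u-P_m\Lambda$. By Lemmas~\ref{lem:continuous} and~\ref{lem:truncation}, $\sqrt T\|R\|\pto0$. By \eqref{eq:mix}, $\E\|\Lambda-c_u\odot\mu\|^2\leq C/T$. Since $P_m$ preserves integrals over $[0,1]$, we get $\bar c_{sv}=\int\Lambda+\int R\pto\mu$. Moreover, $S_T=\sqrt T(\Lambda-c_u\odot\int\Lambda)$, so that
\[
\sqrt T(\hat c_u-P_mc_u)=\Big[P_mS_T+\sqrt T\Big(R-P_mc_u\odot\int R\Big)\Big]\oslash\bar c_{sv}
\]
with probability tending to one. Lemma~\ref{lem:latent} and Slutsky's theorem give the claim.

(b) Assumptions (V) and (D) imply
\begin{equation}\label{eq:lip}
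|\sigma_{u,t}^\wp-\sigma_{u,s}^\wp|\,\E(\sigma_{sv,0}^\wp)=|\E\sigma_t^\wp-\E\sigma_s^\wp|\leq C|t-s| .
\end{equation}
Thus $c_u^X$ and $c_u^Y$ are Lipschitz, and so is $c_u^{XY}$ if $k_u$ is. Any Lipschitz $f$ satisfies $\sqrt T\|f-P_mf\|\leq C\sqrt Th\to0$. With part (a), this proves that \eqref{eq:bias} is sufficient, and that it holds for Lipschitz $k_u$.

Conversely, suppose $\mathcal{W}_n=\sqrt T(\hat c_u-c_u)$ converges in law. It is then tight. Since $P_m$ tends to the identity uniformly on compact sets, $\mathcal{W}_n-P_m\mathcal{W}_n\pto0$. But this difference equals $-\sqrt T(c_u-P_mc_u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(a) Even without (T.2), we have $\int|R|\pto0$. Hence $\bar c_{sv}\pto\mu$ and $\int|\hat c_u-c_u|\pto0$. Since $c_u^Xc_u^Y>0$ a.e., it follows that $\hat k_u\to k_u$ in measure on the product of the probability space and $[0,1]$. By \eqref{eq:bounded}, $\sup|\hat k_u|\leq2/|g(\mu)|$ with probability tending to one. Bounded convergence gives $\|\hat k_u-k_u\|\pto0$, which proves (a).

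(b) Put $r_\wp=(\hat c_u^\wp/c_u^\wp)^{1/2}$ and $\nu=r_Y/(r_X+r_Y)\in[0,1]$. Then
\[
r_Xr_Y-1=\nu(r_X^2-1)+(1-\nu)(r_Y^2-1).
\]
By \eqref{eq:bounded}, $\hat k_u-k_u=(\hat c_u^{XY}-c_u^{XY})/\sqrt{c_u^Xc_u^Y}-\hat k_u(r_Xr_Y-1)$. Together, these give the exact identity
\[
\sqrt T(\hat k_u-k_u)=D_n\cdot\mathcal{W}_n,\qquad
D_n=\Big(-\frac{\nu\hat k_u}{c_u^X},\ \frac1{\sqrt{c_u^Xc_u^Y}},\ -\frac{(1-\nu)\hat k_u}{c_u^Y}\Big).
\]
The gradient $D=\nabla g(c_u)$ is the same vector with $(\nu,\hat k_u)$ replaced by its limit in measure, $(1/2,k_u)$. By (ND) and the proof of (a), $\operatorname{ess\,sup}|D_n-D|=O_p(1)$ and $\|D_n-D\|\pto0$. For every $K>0$,
\[
\|(D_n-D)\cdot\mathcal{W}_n\|\leq K\|D_n-D\|+\operatorname{ess\,sup}|D_n-D|\;\big\|(|\mathcal{W}_n|-K)^+\big\| .
\]
The last norm converges in law to $\|(|\mathcal{W}|-K)^+\|$, which tends to zero as $K\to\infty$. So the left-hand side is $o_p(1)$. As $D$ is bounded, $D_n\cdot\mathcal{W}_n\dto D\cdot\mathcal{W}$. Under $\mathcal{H}_0$, condition \eqref{eq:bias} holds and $\mathcal{N}=\|D_n\cdot\mathcal{W}_n\|^2$.
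\end{proof}

\subsection{The truncation error}\label{app:truncation}

We work with one asset and drop its superscript. A return without a jump can be deleted if volatility changes by a large multiple of its level within the block. The next lemma shows that this is rare. Its proof adapts the convexity argument behind Doob's upcrossing inequality.

\begin{lemma}\label{lem:vol}
For $0<z\leq y$, we have $P\big(\sigma_s\leq y,\ \sup_{s\leq r\leq s+h}|\sigma_r-\sigma_s|>z\big)\leq Chy/z^2$.
\end{lemma}

\begin{proof}
The function $\phi(x)=((2y-x)^+)^2$ is convex, with $|\phi'|\leq4y$ on $[0,\infty)$ and $\phi''=2$ below $2y$. Hence $\Phi(x',x)=\phi(x')-\phi(x)-\phi'(x)(x'-x)$ is nonnegative, and it is at least $z^2$ if $x\leq y$ and $|x'-x|\geq z$. Let $S=\inf\{r\geq s:|\sigma_r-\sigma_s|>z\}\wedge(s+h)$. Then $z^2$ times the probability is at most
\begin{align*}
\E[\Phi(\sigma_S,\sigma_s)+\Phi(\sigma_{s+h},\sigma_S)]
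&=\E[\phi(\sigma_{s+h})-\phi(\sigma_s)]\\
&\quad-\E[\phi'(\sigma_s)(\sigma_S-\sigma_s)+\phi'(\sigma_S)(\sigma_{s+h}-\sigma_S)].
\end{align*}
By (D), the first term on the right equals $\E[\phi(\sigma_{u,s+h}\sigma_{sv,0})-\phi(\sigma_{u,s}\sigma_{sv,0})]$, which is at most $Cyh$ by \eqref{eq:lip}. By (V) and optional sampling, the second is at most $4y\,\E\int_s^{s+h}|b_r|\dd r\leq Cyh$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:truncation}]
We write $U\lesssim U'$ if $U\leq n^{o(1)}U'$ for large $n$, with a deterministic factor that is the same for all blocks. Such factors are harmless, because all our rate inequalities are strict. A bar over a block variable denotes its average over the $T$ days, for a given cell.

\medskip\noindent\emph{Step 1: A likely event.}
Let $\beta_i=\sqrt n\int_{I_i}\mathrm{d}B_r$ and $\zeta_i=\sqrt n\int_{I_i}(\sigma_r-\sigma_s)\dd B_r$, so that
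\[
x_i'=\gamma_i+\delta_i+\zeta_i,\qquad\gamma_i=a_s/\sqrt n+\sigma_s\beta_i .
\]
Let $\eta=1\wedge\sup_{s\leq r\leq s+h}|\sigma_r-\sigma_s|$, and let $N$ be the number of jumps in the block. For $L\geq1$, let $G$ be the event that the following hold for both assets, all blocks, and all $i$.
\begin{enumerate}
\item[(G1)] $|x_i'|$, $|\beta_i|$, $|a_s|$, and $\sigma_s$ are at most $L$.
\item[(G2)] $|\zeta_i|\leq L(\eta+1/n)$.
\item[(G3)] Of the pairs $(\beta_1,\beta_2),(\beta_3,\beta_4),\dots$, at least $k_n/100$ lie in $[1,\infty)^2$, and at least $k_n/100$ lie in $(-\infty,-1]^2$.
\item[(G4)] Every jump time $r$ has $\chi_{r-}\leq L$, and $N\leq L$.
\end{enumerate}
We claim that $P(G)\to1$ if $L=n^\epsilon$ with $0<\epsilon<1-d$. All union bounds below have polynomially many terms.

Property (G1) follows from Markov's inequality with a high moment. For (G2), let $\zeta_i(z)$ be $\zeta_i$ with its integrand clipped to $[-z,z]$, for $z=1/n,\dots,(n-1)/n$, and let $\zeta_i(1)=\zeta_i$. The variables $|\zeta_i(z)|/z$ have bounded moments of every order, so all are at most $L$ with probability tending to one. At the smallest such $z\geq\eta$, we have $\zeta_i(z)=\zeta_i$ a.s., by locality of the stochastic integral. Property (G3) follows from Hoeffding's inequality, as $P(\beta_1\geq1)^2/2>1/100$. For (G4), the expected number of jumps with $\chi_{r-}>L$ is $F(\mathbb{R})\int_0^T\E[\chi_r\one\{\chi_r>L\}]\dd r\to0$. The other jumps have intensity at most $CL$, so a block contains $l$ or more of them with probability at most $(CLh)^l$.

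By a diagonal argument, we can now fix $L=n^{o(1)}$ with $P(G)\to1$. Let $U=k_n^{-1}\sum_i(|\hat x_i-x_i'|+|\hat x_i-x_i'|^2)$. On $G$, property (G1) gives $|\tilde c_u-\tilde c_u'|\lesssim\bar U^X+\bar U^Y$ and
\begin{equation}\label{eq:split}
U\lesssim\frac1{k_n}\sum_{i\text{ deleted}}|x_i'|+\frac1{k_n}\sum_{I_i\text{ has a jump}}(1+\hat x_i^2).
\end{equation}

\noindent\emph{Step 2: Deleted returns.}
Work on $G$. Put $\theta=\sigma_s+|a_s|/\sqrt n\leq2L$ and $e_i=(|x_i'-\gamma_i|-\theta/4)^+$. Call $i$ \emph{bad} if $I_i$ has a jump or $e_i>\theta/4$, and let $K$ be the number of bad indices. Any other index has $|x_i-\gamma_i|\leq\theta/2$, and so $|x_i|\leq2L\theta$.

By (G3), applied with the sign of $a_s$, there are at least $k_n/100$ disjoint adjacent pairs on which $|\gamma_i|\geq\theta$. If $K<k_n/200$, at least $k_n/200$ of them have no bad index, and $\mathrm{BV}\geq\theta^2/800$. Since $\lambda/L^2\to\infty$, only bad indices are then deleted. So, whatever the value of $K$, at most $200K$ indices are deleted. Moreover, $\theta K\leq\theta N+4\sum_ie_i$ and $|x_i'|\leq2L\theta+e_i$. Hence $\sum_{i\text{ deleted}}|x_i'|\lesssim N+\sum_ie_i$.

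By (G2), $e_i\leq|\delta_i|+L/n+LQ$, where $Q=(\eta-\sigma_s/(4L))^+$. The first term of \eqref{eq:split} is therefore
\[
\lesssim N/k_n+H+Q,\qquad\text{where }H=\frac1n+\frac1{k_n}\sum_i|\delta_i| .
\]
Since $N\leq L$, the part $N/k_n$ is absorbed by the second term of \eqref{eq:split}. By \eqref{eq:delta}, $\|H\|_2\leq Ch$. By Lemma~\ref{lem:vol},
\[
\E Q=\int_0^1P(\sigma_s\leq4Lz,\ \eta>z)\dd z\leq\int_0^1\min\{1,CLh/z\}\dd z\lesssim h .
\]
As $0\leq Q\leq1$, inequality \eqref{eq:mix} yields
\begin{equation}\label{eq:deleted}
T\,\E(\bar H+\bar Q)^2\lesssim Th^2+h^{2/p}.
\end{equation}

\noindent\emph{Step 3: Retained jumps.}
This step is void if the price is continuous. Put $v=\max\{n^{-\varpi},n^{1/2-2\varpi-d}\}$. By \eqref{eq:rates}, $v$ is a negative power of $n$. Also $nv^2\geq1$, $\lambda\leq Cnv^2$, and $\lambda/k_n\leq C\sqrt n\,v$.

Let $w_i$ be the sum of $1+|\Delta J_r|^4$ over the jump times $r\in I_i$ with $\chi_{r-}\leq L$, and let $w=\sum_iw_i$. Let $E$ be the event that at least two of the $w_i$ are positive, and $E'$ the event that two adjacent ones are. On $G$, the absolute values of the $x_l$ that contain a jump have a sum $\lesssim\sqrt n\,w^{1/4}$. Suppose $x_i$ contains a jump and is retained.
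\begin{itemize}
\item Outside $E$, $\mathrm{BV}\lesssim1+|x_i|/k_n$. Then $x_i^2\lesssim nv^2+\sqrt n\,v|x_i|$, and so $x_i^2\lesssim nv^2$.
\item Outside $E'$, each product in $\mathrm{BV}$ has a factor bounded by $L$. Then $\mathrm{BV}\lesssim1+\sqrt n\,w^{1/4}/k_n$, and so $x_i^2\lesssim nv\sqrt w$.
\item In any case, $x_i^2\lesssim n\sqrt w$.
\end{itemize}
Thus, on $G$, the second term of \eqref{eq:split} is $\lesssim V$, where
\[
V=m\sqrt w\,(v^2+v\one_E+\one_{E'}).
\]
By (T.1), the conditional mean of $w_i$ at the start of $I_i$ is at most $CL/n$. Each $w_i$ is zero or at least one, so
\[
w\one_E\leq\sum_{i\neq l}w_iw_l,\qquad
w\one_{E'}\leq\sum_{l=2}^{k_n}w_{l-1}w_l\Big(2+\sum_{i\neq l-1,l}w_i\Big).
\]
By successive conditioning, the $\mathcal{F}_s$-conditional means of $w$, $w\one_E$, and $w\one_{E'}$ are $\lesssim h$, $\lesssim h^2$, and $\lesssim h/n$, respectively. Since $\sqrt w\leq w$,
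\[
\E(V\mid\mathcal{F}_s)\lesssim v^2+h,\qquad\E V^2\lesssim mv^4+v^2+1/k_n .
\]
The variables $V-\E(V\mid\mathcal{F}_s)$ are orthogonal across days. Therefore
\begin{equation}\label{eq:retained}
T\,\E\bar V^2\lesssim(T+m)v^4+Th^2+v^2+1/k_n .
\end{equation}

\noindent\emph{Step 4: Conclusion.}
On $G$, $U\lesssim H+Q+V$. By \eqref{eq:rates} and (T.2), the bounds \eqref{eq:deleted} and \eqref{eq:retained} vanish at a polynomial rate, uniformly over cells. This proves the first claim for the bipower threshold. Without (T.2), we still have $\E(H+Q+V)\lesssim h+v^2$, which proves the second claim.

With the fixed threshold, no return without a jump is deleted on $G$, and $\hat x_i^2\leq\lambda$. Hence $U\lesssim mn^{-2\varpi}\one\{w>0\}$ on $G$. The bound $P(w>0\mid\mathcal{F}_s)\leq CLh$ needs no moment of $F$. The same orthogonality argument gives $T\,\E(\bar U^2\one_G)\lesssim(T+m)n^{-4\varpi}$, which vanishes at a polynomial rate by \eqref{eq:rates}.
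\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}

Here $\lambda=\sqrt n$, and the values $\tilde c_1,\dots,\tilde c_m$ of $\tilde c_u$ on the cells are i.i.d. We use the event $G$ and the pathwise bounds of Section~\ref{app:truncation}, none of which relies on Assumption (T). Call cell $j$ \emph{regular} if $\tilde c_j^X\leq2$ and $g(\tilde c_j)\geq1/4$, and \emph{contaminated} if $\tilde c_j^X\geq n^{1/6}$.

\medskip\noindent\emph{Most cells are regular.}
The coefficients are constant, so $e_i=0$. By Step~2, no return without a jump is deleted on $G$. Since $Th^2\to0$, with probability tending to one no block of the first cell has two jumps. By the first case of Step~3, each jump then changes $\tilde c_1$ by $\lesssim mv^2/T$. The expected number of jumps in this cell is $T/m$, so their total effect is $o_p(1)$. The law of large numbers gives $\tilde c_1\pto(1,1/2,1)^\top$. Hence, with probability tending to one, at least $m/2$ cells are regular.

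\medskip\noindent\emph{Many cells are contaminated.}
In case (i), suppose $\sqrt n/(2k_n)\leq x_i\leq\sqrt n/k_n$ and $|x_{i+1}|\geq1$. By \eqref{eq:rule}, $x_i$ is retained. It contributes at least $n/(4k_n^3T)=n^{11/60}/4$ to $\tilde c_j^X$. This event has probability at least $1/(Cnk_n)$, and a cell offers $T\lfloor k_n/2\rfloor$ independent trials.

In case (ii), suppose the first half of a block has a return $x_i\in[n,n^2]$, and the second half has a pair with $|x_{l-1}|\geq1$ and $x_l\geq n^4$. Again $x_i$ is retained, and it contributes at least $n^2/(k_nT)=n^{5/6}$. Each half meets its requirement with probability at least $h/(C\log n)$, independently of the other, and a cell offers $T$ independent trials.

In both cases, a cell is contaminated with probability at least $n^{-1/3}/(C\log^2n)$. So, with probability tending to one, at least $mn^{-2/5}$ cells are contaminated.

\medskip\noindent\emph{The two kinds of cell disagree.}
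On $G$, property (G3) gives $\tilde c_j^Y\geq1/25$. Applying the Cauchy--Schwarz inequality to the intervals with a jump gives $|\tilde c_j^{XY}|\leq L^2+(\tilde c_j^XL^3/k_n)^{1/2}$. Hence
\begin{equation}\label{eq:small}
|g(\tilde c_j)|\lesssim(\tilde c_j^X)^{-1/2}+k_n^{-1/2},
\end{equation}
which tends to zero uniformly over contaminated cells. For each of the curves $\hat c_u^X$ and $\hat k_u$, the absolute values on a regular and a contaminated cell thus differ by a factor of at least three. They cannot both lie in $(1/2,3/2)$. So the curve is at least $1/2$ away from one on all regular cells or on all contaminated cells. It follows that $T\|\hat c_u^X-1\|^2$ and $\mathcal{N}$ are at least $Tn^{-2/5}/4\to\infty$, with probability tending to one.

In case (ii), one retained return $x_i\geq n$ already makes $\bar c_{sv}^X\geq n^{1/3}$. The argument for \eqref{eq:small}, applied to the whole sample, gives $g(\bar c_{sv})\pto0$. By \eqref{eq:bounded}, $|\hat k_u|$ diverges uniformly on the regular cells, and $\mathcal{N}/T\pto\infty$. \qed

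\begin{thebibliography}{99}

\bibitem[Andersen et~al.(2024)]{astz}
Andersen, T.~G., T.~Su, V.~Todorov, and Z.~Zhang, 2024, Intraday periodic volatility curves, \emph{Journal of the American Statistical Association} 119, 1181--1191.

\bibitem[Andersen et~al.(2026)]{atttz}
Andersen, T.~G., Y.~Tan, Z.~Tan, V.~Todorov, and Z.~Zhang, 2026, paper on intraday correlation patterns, as cited in Christensen, Hounyo, and Liu (2026).

\bibitem[Boniece et~al.(2023)]{bfh}
Boniece, B.~C., J.~E. Figueroa-L\'opez, and Y.~Han, 2023, Data-driven fixed-point tuning for truncated realized variations, arXiv:2311.00905.

\bibitem[Christensen, Hounyo, and Liu(2026)]{chl}
Christensen, K., U.~Hounyo, and Z.~Liu, 2026, A nonparametric test for diurnal variation in spot correlation processes, \emph{Quantitative Economics} 17, 1143--1202. We refer to the November 2026 version of arXiv:2408.02757.

\bibitem[Corsi et~al.(2010)]{cpr}
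Corsi, F., D.~Pirino, and R.~Ren\`o, 2010, Threshold bipower variation and the impact of jumps on volatility forecasting, \emph{Journal of Econometrics} 159, 276--288.

\bibitem[Davydov(1968)]{davydov}
Davydov, Yu.~A., 1968, Convergence of distributions generated by stationary stochastic processes, \emph{Theory of Probability and Its Applications} 13, 691--696.

\bibitem[de~Acosta(1970)]{deacosta}
de~Acosta, A., 1970, Existence and convergence of probability measures in Banach spaces, \emph{Transactions of the American Mathematical Society} 152, 273--298.

\bibitem[Guo et~al.(2026)]{gjl}
Guo, A., Y.~Jiang, and Z.~Liu, 2026, Functional inference for the mean curve of intraday spot correlation, arXiv:2610.31208.

\bibitem[Ibragimov(1962)]{ibragimov}
Ibragimov, I.~A., 1962, Some limit theorems for stationary processes, \emph{Theory of Probability and Its Applications} 7, 349--382.

\bibitem[Mancini(2009)]{mancini}
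Mancini, C., 2009, Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps, \emph{Scandinavian Journal of Statistics} 36, 270--296.

\bibitem[Merlev\`ede et~al.(1997)]{mpu}
Merlev\`ede, F., M.~Peligrad, and S.~Utev, 1997, Sharp conditions for the CLT of linear processes in a Hilbert space, \emph{Journal of Theoretical Probability} 10, 681--693.

\end{thebibliography}

\end{document}
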